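# Margin Bounds for Boosting with Abstention That Do Not Depend on the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the learning guarantee of Cortes, DeSalvo and Mohri for ensembles of predictor and abstention functions, and extend it from two classes to any number of classes. For the exponential and logistic surrogates, our bound holds for arbitrary base families, and its complexity terms contain no logarithmic factor and no factor that depends on the number of classes. The deviation scales with the square root of the empirical loss. For the calibrated parameters, its coefficients stay bounded as the abstention cost tends to zero, and both complexity terms are optimal up to a universal constant. We also give a guarantee for general surrogates. The main tool is a localized contraction inequality for clipped sums of exponentials, whose constant does not depend on the number of terms.

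## 1 Introduction

In classification with abstention, a learner may decline to predict and pay a cost $c$ instead. Cortes, DeSalvo and Mohri [5] learn a predictor $h$ and a rejector $r$ together, as a convex combination of base pairs from $\mathcal H\times\mathcal R$. Their boosting algorithm rests on a learning guarantee for two classes, Theorem 2 of [5]. For the exponential surrogate at margin $\rho$ (their Corollary 3), it reads

$$R(h,r)\le \widehat L+\frac{2a}{\rho}\mathfrak R_m(\mathcal H)+\frac{2(a+b)}{\rho}\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}$$

Here $R$ is the abstention risk, $\widehat L$ is the empirical surrogate loss on $m$ examples, and $\mathfrak R_m$ is the Rademacher complexity. Calibration requires $b=2a\sqrt{(1-c)/c}$.

Always abstaining has risk $c$, so the useful regime is $\widehat L<c$. The deviation in (1) does not shrink with $\widehat L$, and it grows like $1/\sqrt c$. The bound is also limited to two classes. For general base families, the first-order bounds of Srebro, Sridharan and Tewari [21] and of Reeve and Kabán [19] do shrink with $\widehat L$. With $n$ classes, however, they multiply a worst-case Rademacher complexity by $\log^{3/2}(mn)$. Appendix A discusses other related work.

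We prove that, for every $n\ge2$,

$$\sqrt{R(h,r)}\le\sqrt{\widehat L}+C\left[\frac a\rho\,\overline{\mathfrak R}_S(\mathcal H)+\frac{a+b\sqrt c}{\rho}\,\overline{\mathfrak R}_S(\mathcal R)+\sqrt{\frac{\log(2/\delta)}m}\right].$$

The constant $C$ is universal, and $\overline{\mathfrak R}_S$ is the largest empirical Rademacher complexity of a resample of the training inputs. This quantity can exceed $\mathfrak R_m$, but it obeys the usual distribution-free estimates, and we show that the inequality is false with $\mathfrak R_m$ in its place. The constant that our proof gives is large, and we have not optimized it.

Section 2 describes the model and the complexity measure. Section 3 states the guarantees, the contraction inequality and the lower bounds. Section 4 treats abstention stumps. The main proofs are in Appendices B to E.

## 2 Preliminaries

Throughout, $C$ denotes a universal constant that may change from line to line. As usual, we assume that the suprema and events we consider are measurable.

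### 2.1 Abstention model

Let $\mathcal Y$ be a set of $n\ge2$ labels and let $c\in(0,1)$. The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. We write $\mathbb E_{\mathcal D}$ and $\mathbb E_S$ for the true and empirical means.

A predictor $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ and a rejector $r\colon\mathcal X\to\mathbb R$ incur the loss

$$L(h,r,x,y)=1_{h(x,y)\le\max_{y'\ne y}h(x,y')}\,1_{r(x)>0}+c\,1_{r(x)\le0},$$

and their risk is $R(h,r)=\mathbb E_{\mathcal D}[L]$. The base families $\mathcal H$ and $\mathcal R$ are uniformly bounded, and $\mathcal F$ is the convex hull of $\mathcal H\times\mathcal R$. The model of [5] is the case $\mathcal Y=\{-1,+1\}$ with $h(x,y)=yh(x)/2$.

### 2.2 Complexity measure

For a bounded set $V\subset\mathbb R^s$, let

$$W(V)=\mathbb E_\sigma\sup_{v\in V}\sum_{i=1}^s\sigma_iv_i,$$

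where the $\sigma_i$ are independent uniform signs. If $\mathcal U$ is a family of functions on a finite set $\Omega$ and $\omega\in\Omega^s$, write $\mathcal U_\omega=\{(u(\omega_1),\dots,u(\omega_s)):u\in\mathcal U\}$. Points may repeat in $\omega$. The *resampled Rademacher complexity* is

$$\overline{\mathfrak R}_S(\mathcal U)=\max_{\omega\in\Omega^m}\frac{W(\mathcal U_\omega)}m,$$

where $\Omega=\{x_1,\dots,x_m\}$ for functions on $\mathcal X$, and $\Omega=\{x_1,\dots,x_m\}\times\mathcal Y$ for predictors.

This quantity depends only on the training inputs, and is at most the worst-case Rademacher complexity on $m$ points. Thus it is at most $\sqrt{2\log N/m}$ for $N$ functions with values in $[-1,1]$, and at most $C\sqrt{d/m}$ for a binary-valued family of VC dimension $d$.

With $m$ fixed, we also use

$$\gamma(\mathcal U)=\max_{1\le s\le m}\ \max_{\omega\in\Omega^s}\frac{W(\mathcal U_\omega)}{\sqrt s}.$$

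On the two sets $\Omega$ above, Appendix B shows that

$$\gamma(\mathcal U)\le2\sqrt m\;\overline{\mathfrak R}_S(\mathcal U). \tag{2}$$

## 3 Theoretical analysis

We first define the surrogates and state the guarantees. We then present the inequality behind them and examine their optimality.

### 3.1 Surrogate losses

Fix $a,b,\rho>0$ and put

$$\varphi=\sum_{y'\ne y}\exp\Big(\frac a\rho\big[r(x)-h(x,y)+h(x,y')\big]\Big),\qquad L^\rho_{\rm MB}=\max\big(\varphi,\ c\,e^{-br(x)/\rho}\big).$$

For $n=2$ this is the convex margin loss of [5]. We work with its clipped form

$$\bar L^\rho=\max(p,cq),\qquad p=\min(1,\varphi),\qquad q=\min\big(1,e^{-br(x)/\rho}\big). \tag{3}$$

An accepted mistake has $p=1$ and a rejection has $q=1$. Hence $L\le\bar L^\rho\le L^\rho_{\rm MB}$. Since $\min(1,t)\le\log_2(1+t)$, the clipped loss is also at most the multinomial logistic surrogate $\max\big(\log_2(1+\varphi),\,c\log_2(1+e^{-br(x)/\rho})\big)$.

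### 3.2 Learning guarantees for ensembles

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$ and*

$$\varepsilon=C\left[\frac a\rho\,\overline{\mathfrak R}_S(\mathcal H)+\frac{a+b\sqrt c}{\rho}\,\overline{\mathfrak R}_S(\mathcal R)+\sqrt{\frac{\log(2/\delta)}m}\right].$$

*With probability at least $1-\delta$, every $(h,r)\in\mathcal F$ satisfies*

$$\Big|\sqrt{\mathbb E_{\mathcal D}[\bar L^\rho]}-\sqrt{\mathbb E_S[\bar L^\rho]}\Big|\le\varepsilon,$$

*and therefore*

$$R(h,r)\le\mathbb E_S[\bar L^\rho]+2\varepsilon\sqrt{\mathbb E_S[\bar L^\rho]}+\varepsilon^2. \tag{4}$$

Appendix D contains the proof. In (4), $\bar L^\rho$ may be replaced by any larger loss. This includes $L^\rho_{\rm MB}$, the logistic surrogate, and the versions of both with a sum in place of the maximum.

When $\varepsilon\le1$, the deviation in (4) is at most $3\varepsilon$. So, up to the constant and the change of complexity measure, Theorem 1 contains (1) and extends it to all $n$ at no cost. For the calibrated choice of $b$ we have $a+b\sqrt c\le3a$, and the factor $1/\sqrt c$ disappears.

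As an example, take $N$ base pairs with values in $[-1,1]$, $a=1$, the calibrated $b$, a fixed $\delta$, and an ensemble with empirical surrogate loss $c/2$. With the usual estimate $\sqrt{2\log N/m}$ of the complexities, (1) certifies $R(h,r)<c$ from order $\log N/(\rho^2c^3)$ examples. Theorem 1 does so from order $\log N/(\rho^2c)$ examples, for any $n$.

Theorem 2 of [5] allows general surrogates, and these can also be handled without dependence on $n$. Let $\Phi_1,\Phi_2\ge0$ be non-decreasing functions with $\Phi_1(0),\Phi_2(0)\ge1$. Suppose that $t\mapsto\min(1,\Phi_1(at))$ is $\lambda_1$-Lipschitz and $t\mapsto\min(1,\Phi_2(bt))$ is $\lambda_2$-Lipschitz, with $\lambda_1,\lambda_2>0$. For the convex functions of [5], one can take $\lambda_1=a\Phi_1'(\Phi_1^{-1}(1))$ and $\lambda_2=b\Phi_2'(\Phi_2^{-1}(1))$. Define

$$\zeta=\frac1{\lambda_1}\log\sum_{y'\ne y}e^{\lambda_1[r(x)-h(x,y)+h(x,y')]},\qquad L_\Phi=\max\big(\Phi_1(a\zeta),\ c\,\Phi_2(-br(x))\big).$$

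This loss is convex when $\Phi_1$ and $\Phi_2$ are. For $n=2$ we have $\zeta=r(x)-yh(x)$, so $L_\Phi$ is exactly the loss $L_{\rm MB}$ of [5].

**Theorem 2.** *Fix $\tau\in(0,1]$ and $\delta\in(0,1)$, and let*

$$\varepsilon=C\log\frac e\tau\left[\lambda_1\overline{\mathfrak R}_S(\mathcal H)+(\lambda_1+\lambda_2\sqrt c)\,\overline{\mathfrak R}_S(\mathcal R)+\frac1{\sqrt m}\right]+C\sqrt{\frac{\log(2/\delta)}m}.$$

*With probability at least $1-\delta$, every $(h,r)\in\mathcal F$ satisfies*

$$R(h,r)\le\mathbb E_S[L_\Phi]+2\varepsilon\sqrt{\mathbb E_S[L_\Phi]+\tau}+\varepsilon^2.$$

### 3.3 Contraction for sums of exponentials

Both guarantees follow from the next inequality. Rows correspond to examples and columns to competing labels. A matrix is viewed as a function on its set of positions, which defines $\gamma(\mathcal U)$.

**Theorem 3.** *Let $\mathcal U$ be a bounded set of real matrices with $s\le m$ rows and any finite number of columns. Put $p_u(i)=\min\big(1,\sum_je^{u_{ij}}\big)$. If $\sum_ip_u(i)\le k$ for every $u\in\mathcal U$, then*

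$$W(\{p_u:u\in\mathcal U\})\le C\,(1+\gamma(\mathcal U))\sqrt k.$$

The proof, in Appendix C, has two steps. First, we consider the weights that boosting places on example–label pairs. After the weight of each example is capped, they have metric entropy $O(1+\gamma(\mathcal U)^2)$ at any fixed relative accuracy. Second, near each point of a net, we split the loss into a part that scalar contraction controls and two much smaller instances of the same problem. This gives an inequality for the best constant that involves neither $m$ nor the number of columns.

### 3.4 Lower bounds

**Theorem 4.** *Let $n=2$, $a,b,\rho>0$, $c\le1/2$, $\theta\in(0,1]$ and $k\in\{1,\dots,m\}$. In each of the following cases, there are a distribution and base families that satisfy the stated conditions for every sample:*

1. *$\tau=k/m$, $\ \overline{\mathfrak R}_S(\mathcal R)=0$ and $\frac a\rho\overline{\mathfrak R}_S(\mathcal H)\le\theta\sqrt\tau$. Moreover, $\frac a\rho\mathfrak R_m(\mathcal H)\le\theta\tau$.*
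2. *$\tau=ck/m$, $\ \overline{\mathfrak R}_S(\mathcal H)=0$ and $\frac{b\sqrt c}\rho\overline{\mathfrak R}_S(\mathcal R)\le\theta\sqrt\tau$.*

*In both cases, with probability at least $1/2$, some $(h,r)\in\mathcal F$ has $R(h,r)=\tau$ and*

$$\sqrt{R(h,r)}-\sqrt{\mathbb E_S[L^\rho_{\rm MB}]}\ge\theta\sqrt\tau/7.$$

For the calibrated parameters, $a+b\sqrt c\le2b\sqrt c$. Thus neither complexity term of Theorem 1 can be reduced by more than a constant factor, even with the unclipped empirical loss. Taking $\tau$ small and then $m$ large in case 1 also shows that $\mathfrak R_m$ cannot replace $\overline{\mathfrak R}_S$.

Independence of $n$ is a property of the surrogate. It fails if the competing labels are combined by a sum or a maximum of hinge losses.

**Proposition 5.** *For every $m$, there are a problem with $n\le4^m$ classes and base families with $\overline{\mathfrak R}_S(\mathcal H)\le1/\sqrt m$ and $\overline{\mathfrak R}_S(\mathcal R)=0$ such that the following holds. For every sample, some pair has $R(h,r)=1/2$, while*

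$$\big(1+2[r(x_i)-h(x_i,y_i)+h(x_i,y')]\big)_+=\big(1-2r(x_i)\big)_+=0\quad\text{for all } i \text{ and all } y'\ne y_i.$$

For such losses, the analogue of Theorem 1 must therefore lose a factor of order $\sqrt{\log n}$. Both lower bounds are proved in Appendix E.

## 4 Abstention stumps

The number of classes could still enter through $\overline{\mathfrak R}_S(\mathcal H)$. It does not when each base predictor votes for a single label.

**Lemma 6.** *Let $\mathcal G$ be a family of functions from $\mathcal X$ to $[-1,1]$, and let $\mathcal H=\{(x,y)\mapsto g(x)1_{y=y_0}:g\in\mathcal G,\ y_0\in\mathcal Y\}$. Then $\overline{\mathfrak R}_S(\mathcal H)\le2\,\overline{\mathfrak R}_S(\mathcal G)+1/\sqrt m$.*

*Proof.* Fix a resample $(x'_t,y'_t)_{t\le m}$ in which label $y$ occurs $m_y$ times. Let $Z_y=\sup_g\sum_{t:y'_t=y}\sigma_tg(x'_t)$. Then $0\le\mathbb EZ_y\le\gamma(\mathcal G)\sqrt{m_y}$, and $\operatorname{Var}Z_y\le m_y$ by the Efron–Stein inequality. Hence

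$$\mathbb E\max_yZ_y\le\Big(\sum_y\mathbb EZ_y^2\Big)^{1/2}\le(\gamma(\mathcal G)+1)\sqrt m.$$

Divide by $m$ and apply (2). ∎

An abstention stump [5] cuts one of $d$ features at two thresholds, abstains on one interval, and assigns a label to each of the other two. Its predictor is a sum of two functions of the form in Lemma 6. Its rejector is a fixed constant minus the indicator of an interval. Intervals on $d$ features have VC dimension $O(\log(2d))$. For ensembles of stumps, Theorem 1 therefore holds with

$$\varepsilon=C\left[\frac{a+b\sqrt c}{\rho}\sqrt{\frac{\log(2d)}m}+\sqrt{\frac{\log(2/\delta)}m}\right]$$

for every number of classes.

## 5 Conclusion

We proved a first-order margin guarantee for boosting with abstention that has the same form for every number of classes. For the exponential surrogate, its complexity terms carry no logarithmic factor, and they are optimal up to constants at the calibrated parameters. It remains to obtain constants small enough for numerical use, and to determine the best dependence on $\tau$ in Theorem 2 for each surrogate.

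## References

[1] P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.

[2] P. Bartlett and M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Information Theory*, 1970.

[5] C. Cortes, G. DeSalvo and M. Mohri. Boosting with abstention. *NIPS*, 2016.

[6] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[7] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint, 2019.

[8] A. Grønlund, L. Kamma and K. G. Larsen. Margins are insufficient for explaining gradient boosting. *NeurIPS*, 2020.

[9] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

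[10] M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. *COLT*, 2025.

[11] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

[12] V. Kuznetsov, M. Mohri and U. Syed. Multi-class deep boosting. *NIPS*, 2014.

[13] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Information Theory*, 2019.

[16] A. Mao, M. Mohri and Y. Zhong. Predictor-rejector multi-class abstention: theoretical analysis and algorithms. *ALT*, 2024.

[17] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

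[18] C. Ni, N. Charoenphakdee, J. Honda and M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[19] H. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

[20] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[21] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[22] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Extended related work

Abstention at a fixed cost goes back to Chow [4], and Bartlett and Wegkamp [2] gave a consistent convex surrogate. Ni et al. [18] studied the pairwise multi-class extension of the exponential loss of [5] and showed that it is not calibrated for $n>2$. Mao, Mohri and Zhong [16] gave consistent alternatives. Our guarantees do not require calibration, and the word "calibrated" above always refers to the binary condition on $b/a$.

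For multi-class ensembles, the margin bound of Koltchinskii and Panchenko [11] is quadratic in $n$, and that of Kuznetsov, Mohri and Syed [12] is linear. Vector contraction inequalities [17, 15, 7] reduce this dependence. The closest result to ours is Theorem 1 of Reeve and Kabán [19], which extends [21]. It has the form (4), with complexity term $\sqrt n\,\log^{3/2}(mn)\,\mathfrak R^*_{mn}$, where $\mathfrak R^*$ is the worst-case Rademacher complexity of the scalar family. Repeating points as in Appendix B gives $\overline{\mathfrak R}_S\le\sqrt{2n}\,\mathfrak R^*_{mn}$. So Theorem 1 removes the whole factor $\log^{3/2}(mn)$ and makes the complexity empirical. Their result covers a wider family of losses.

For binary voting classifiers, sharp or nearly sharp bounds in terms of the fraction of small margins appear in [10, 13, 9]. A logarithm is unavoidable for that empirical quantity [8]. This is consistent with Theorem 1, since the exponential loss also records the size of the large margins.

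Several of our tools are borrowed. Peeling is standard in local Rademacher analysis [1], and the ghost sample argument is due to Vapnik and Chervonenkis. The link between packing numbers and mutual information through Fano's inequality is classical; see [23]. The exchangeability of a parameter and a posterior sample is known as the Nishimori identity, and is central to the analysis of Thompson sampling [20]. Proposition 5 is in the spirit of Feldman's construction [6].

## B Rademacher averages

Products of vectors are taken coordinatewise. The sets below are bounded and have at most $m$ coordinates.

**(F1) Contraction.** Applying a $\lambda$-Lipschitz map to each coordinate multiplies $W$ and $\gamma$ by at most $\lambda$, and the maps may differ between coordinates [14]. In particular, deleting coordinates does not increase them. Both are subadditive under sums of sets and unchanged by taking convex hulls. Writing $\max(v,v')=(v+v'+|v-v'|)/2$ gives $W(\max(V,V'))\le W(V)+W(V')$.

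**(F2) Products.** If $0\le v\le w$ for all $v\in V$, and $G$ has entries in $[0,1]$, then
$$W(VG)\le2W(V)+2W(wG).$$
Indeed, $v_ig_i=[(v_i+w_ig_i)^2-(v_i-w_ig_i)^2]/(4w_i)$ when $w_i>0$, and $t\mapsto t^2/(4w_i)$ is 1-Lipschitz on $[-w_i,2w_i]$. In particular, $\gamma(GG')\le2\gamma(G)+2\gamma(G')$ when both sets have entries in $[0,1]$.

**(F3) Weights.** If $w$ has entries in $[0,1]$, then
$$W(wV)\le\int_0^1W(1_{w>t}V)\,dt\le\gamma(V)\int_0^1\sqrt{\|w\|_1/t}\;dt=2\gamma(V)\sqrt{\|w\|_1}.$$

**(F4) Concentration.** If $\|v\|_2^2\le k$ on $V$, the concentration inequality for convex Lipschitz functions [3, Theorem 6.10] gives
$$\mathbb P\Big(\sup_{v\in V}\langle\sigma,v\rangle>W(V)+t\Big)\le e^{-t^2/(8k)}.$$
If moreover $V=V_1\cup\dots\cup V_J$, a union bound and integration give
$$W(V)\le\max_jW(V_j)+\sqrt{8k(1+\log J)}.$$

**(F5) Oscillation.** Taking $s=1$ in the definition of $\gamma$ gives $\|u-u'\|_\infty\le2\gamma(\mathcal U)$ for all $u,u'\in\mathcal U$.

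*Proof of (2).* Given $\omega\in\Omega^s$, repeat each point $l=\lfloor m/s\rfloor\ge m/(2s)$ times, and pad the sequence to length $m$. A sum of $l$ signs is symmetric, and its mean absolute value is at least $\sqrt{l/2}$ by Khintchine's inequality. Jensen's inequality and (F1) give $m\overline{\mathfrak R}_S(\mathcal U)\ge\sqrt{l/2}\;W(\mathcal U_\omega)$, which implies (2). ∎

## C The contraction inequality

### C.1 Entropy of the capped weights

For a matrix $u$ and a cap $\Lambda>0$, define

$$\varphi_u(i)=\sum_je^{u_{ij}},\qquad\mu_u(i,j)=e^{u_{ij}}\min\big(1,\Lambda/\varphi_u(i)\big).$$

Row $i$ of $\mu_u$ sums to $\min(\varphi_u(i),\Lambda)$.

**Lemma 7.** *Let $\gamma\ge\max(1,\gamma(\mathcal U))$ and $\eta\in(0,1)$. Suppose that $\|\mu_u\|_1\le Z$ for all $u\in\mathcal U$, and that $m\ge(65\gamma/\eta^2)^2$. Then $\{\mu_u:u\in\mathcal U\}$ contains an $\eta Z$-net for the $\ell_1$ distance with at most $\exp(C\gamma^2/\eta^2)$ elements.*

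*Proof.* We have $\log\mu_u(i,j)=u_{ij}-(\log(\varphi_u(i)/\Lambda))_+$. The subtracted term and the row sum of $\mu_u$ are both non-decreasing functions of $\varphi_u(i)$. Therefore

$$\langle\mu_u-\mu_{u'},\log\mu_u-\log\mu_{u'}\rangle\le\langle\mu_u-\mu_{u'},u-u'\rangle. \tag{5}$$

Add a point $*$ to the set of positions and put $u(*)=0$. Let $\nu_u$ be the probability distribution that equals $\mu_u/(2Z)$ on the original positions and puts its remaining mass on $*$.

Let $\pi,\pi'\le1/2$ be the masses that $\nu_u$ and $\nu_{u'}$ give to the original positions. By the log-sum inequality, these positions contribute at least $(\pi-\pi')\log(\pi/\pi')\ge2(\pi-\pi')^2$ to the symmetrized relative entropy. The point $*$ contributes at most $2(\pi-\pi')^2$. Hence (5) gives

$$\mathrm{KL}(\nu_u\|\nu_{u'})+\mathrm{KL}(\nu_{u'}\|\nu_u)\le2\langle\nu_u-\nu_{u'},u-u'\rangle. \tag{6}$$

Let $\mathcal P\subset\mathcal U$ be a finite set whose weights $\mu_u$ are pairwise more than $\eta Z$ apart. Draw $U$ uniformly from $\mathcal P$, and then draw $X_1,X_2,\dots$ i.i.d. from $\nu_U$. For $t\ge0$, let $U_t$ be a conditionally independent copy of $U$ given $X_{\le t}=(X_1,\dots,X_t)$. The law of $(U,U_t,X_{\le t})$ is symmetric in $U$ and $U_t$. So (6) yields

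$$\Delta_t:=\mathbb E\,\mathrm{KL}(\nu_U\|\nu_{U_t})\le2\,\mathbb E\langle\nu_U,U-U_t\rangle.$$

By (F5), $\Delta_0\le2\gamma$. For $1\le t\le m$, the same symmetry gives

$$\mathbb E\langle\nu_U,U\rangle=\mathbb E\,\frac1t\sum_{l\le t}U(X_l)=\mathbb E\,\frac1t\sum_{l\le t}U_t(X_l).$$

Symmetrization, conditionally on $U$, then shows that

$$\Delta_t\le2\,\mathbb E\sup_{u\in\mathcal U}\Big[\frac1t\sum_{l\le t}u(X_l)-\langle\nu_U,u\rangle\Big]\le\frac{4\gamma}{\sqrt t}.$$

The conditional law of $X_{t+1}$ given $X_{\le t}$ is $\mathbb E[\nu_{U_t}\mid X_{\le t}]$. By convexity of relative entropy, the conditional mutual information satisfies $I(U;X_{t+1}\mid X_{\le t})\le\Delta_t$. Put $T=\lceil(64\gamma/\eta^2)^2\rceil\le m$. The chain rule gives

$$I(U;X_{\le T})\le2\gamma+8\gamma\sqrt T\le C\gamma^2/\eta^2.$$

If $U\ne U_T$, then $\|\nu_U-\nu_{U_T}\|_1\ge\eta/2$, so $\mathrm{KL}(\nu_U\|\nu_{U_T})\ge\eta^2/8$ by Pinsker's inequality. Thus $\mathbb P(U\ne U_T)\le8\Delta_T/\eta^2\le1/2$. Fano's inequality now gives

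$$\tfrac12\log|\mathcal P|\le I(U;X_{\le T})+\log2.$$

A maximal separated set is the required net. ∎

### C.2 Proof of Theorem 3

Let $f_u(i)=1-e^{-\varphi_u(i)}$. Then $f_u\le p_u$, and $p_u=\min(1,-\log(1-f_u))$ is an $e$-Lipschitz function of $f_u$. By (F1), Theorem 3 follows from the next proposition with $G=\{(1,\dots,1)\}$.

**Proposition 8.** *There are universal constants $A,B$ with the following property. Let $\mathcal U$ be a bounded set of matrices with $s\le m$ rows, such that $\|f_u\|_1\le k$ for all $u\in\mathcal U$. Let $G\subset[0,1]^s$ and $\gamma\ge\max(1,\gamma(\mathcal U))$. Then*

$$W(\{f_ug:u\in\mathcal U,\ g\in G\})\le\big(A\gamma+B\gamma(G)\big)\sqrt k. \tag{7}$$

*Proof.* **Constants.** For $\Lambda\ge4$, put

$$K=\Lambda^2,\quad\eta=\Lambda^{-8},\quad B=12\sqrt{K\Lambda},\quad\beta_1=\eta+\frac{2\Lambda}K,\quad\beta_2=\eta+4e^{-\Lambda/8}.$$

Fix $\Lambda$ large enough that

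$$2\sqrt{\beta_1}+4\sqrt{\beta_2}\le\tfrac12,\qquad2\sqrt{\beta_1}+(4K\Lambda+8B)\sqrt{\beta_2}\le\tfrac12. \tag{8}$$

This is possible because both left-hand sides tend to zero as $\Lambda\to\infty$. These numbers are now universal constants.

For the given $m$ and this $B$, let $A\ge0$ be the least constant for which (7) holds in every instance, with any number of columns. The left-hand side of (7) is at most $\min(k,m)\le\sqrt{mk}$, so $A\le\sqrt m$ is finite. We will show that (7) always holds with $A/2+C$ in place of $A$. It follows that $A\le2C$.

**Reduction to one cell.** Since $\min(\varphi,\Lambda)\le2\Lambda(1-e^{-\varphi})$, we have $\|\mu_u\|_1\le2\Lambda k$. We use Lemma 7 with $Z=2\Lambda k$ and accuracy $\eta/(2\Lambda)$. If its condition on $m$ fails, then $\sqrt{mk}\le C\gamma\sqrt k$ and we are done.

Otherwise $\mathcal U$ splits into at most $\exp(C\gamma^2)$ cells. Each cell has a center $\mu$ with positive entries and $\|\mu\|_1\le2\Lambda k$, such that $\|\mu_u-\mu\|_1\le\eta k$ throughout the cell. Since $\|f_ug\|_2^2\le k$, (F4) shows that the union over cells costs at most $C\gamma\sqrt k$. From now on, $u$ ranges over one cell. Write

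$$t_i=\sum_j\mu_{ij},\qquad d_i=\sum_j|\mu_u(i,j)-\mu_{ij}|,$$

so that $\sum_it_i\le2\Lambda k$ and $\sum_id_i\le\eta k$.

**Decomposition.** Define

$$M_u(i)=\sum_j\frac{K\mu_{ij}e^{u_{ij}}}{e^{u_{ij}}+K\mu_{ij}},\qquad\tilde u_{ij}=2u_{ij}-\log\big(e^{u_{ij}}+K\mu_{ij}\big).$$

Then $\varphi_u=M_u+\varphi_{\tilde u}$, and hence

$$f_u=(1-e^{-M_u})+e^{-M_u}f_{\tilde u}. \tag{9}$$

The map $u_{ij}\mapsto\tilde u_{ij}$ is 2-Lipschitz, so $\gamma(\{\tilde u\})\le2\gamma$. Forming matrices from any sequence of at most $m$ rows, with repetitions allowed, does not increase $\gamma(\cdot)$. Apply (7) to such matrices, with $k$ equal to their number of rows and $G=\{(1,\dots,1)\}$. This gives

$$\gamma(\{f_{\tilde u}\})\le2A\gamma. \tag{10}$$

Next, $M_u(i)/t_i$ is the mean of a $K$-Lipschitz function of $u_{ij}$, where $j$ is drawn with probabilities $\mu_{ij}/t_i$. These probabilities do not depend on $u$. Moving the mean outside the supremum and applying (F1) shows that the vectors $(M_u(i)/t_i)_i$ form a set with $\gamma(\cdot)\le K\gamma$. Since $t_i\le\Lambda$, (F1) and (F3) with weights $t_i/\Lambda$ give

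$$\gamma(\{M_u\})\le K\Lambda\gamma,\qquad W(\{M_u\})\le2K\Lambda\gamma\sqrt{2k}. \tag{11}$$

We also need two inequalities for $x,y>0$:

$$\frac{Kxy}{x+Ky}\ge\frac K{K+1}\min(x,y),\qquad\frac{x^2}{x+Ky}\le|x-y|+\frac yK. \tag{12}$$

The first holds because its left-hand side increases in both variables. The second follows by subtracting the first from $x$.

**First term of (9).** We have $0\le1-e^{-M_u(i)}\le\min(1,Kt_i)$, and these upper bounds sum to at most $2K\Lambda k$. By (F1), (F2), (F3) and (11),

$$W(\{(1-e^{-M_u})g\})\le C\gamma\sqrt k+4\gamma(G)\sqrt{2K\Lambda k}\le\Big(C\gamma+\frac B2\gamma(G)\Big)\sqrt k. \tag{13}$$

**Second term on the rows with $t_i<\Lambda/2$.** On these rows the factor $f_{\tilde u}$ has small total mass. If $d_i\ge1$, then $f_{\tilde u}(i)\le d_i$. If $d_i<1$, row $i$ of $\mu_u$ sums to less than $\Lambda$, so $\mu_u(i,j)=e^{u_{ij}}$. In that case (12) gives $f_{\tilde u}(i)\le\varphi_{\tilde u}(i)\le d_i+t_i/K$. The sum of $f_{\tilde u}$ over these rows is therefore at most $\beta_1k$.

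By (F2) and (11), $\gamma(\{e^{-M_u}g\})\le2K\Lambda\gamma+2\gamma(G)$. Apply (7) to the matrices $\tilde u$ restricted to these rows, with multipliers $e^{-M_u}g$. The contribution to $W$ is at most

$$\big[2A\gamma+B\big(2K\Lambda\gamma+2\gamma(G)\big)\big]\sqrt{\beta_1k}. \tag{14}$$

**Second term on the rows with $t_i\ge\Lambda/2$.** There are at most $4k$ such rows, and on them the factor $e^{-M_u}$ has small total mass. If $d_i\ge1$, then $e^{-M_u(i)}\le d_i$. If $d_i<1$, then (12) and $e^{u_{ij}}\ge\mu_u(i,j)$ give $M_u(i)\ge(t_i-d_i)/2\ge\Lambda/8$. The sum of $e^{-M_u}$ over these rows is therefore at most $\beta_2k$.

Write $e^{-M_u}=2f_v$, where $v$ is the one-column matrix

$$v_i=\log\big(-\log(1-e^{-M_u(i)}/2)\big).$$

With $z=e^{-M_u(i)}/2\le1/2$, the derivative of $v_i$ with respect to $M_u(i)$ has absolute value $z/[(1-z)(-\log(1-z))]\le2$. Hence $\gamma(\{v\})\le2K\Lambda\gamma$. By (F2) and (10), $\gamma(\{f_{\tilde u}g\})\le4A\gamma+2\gamma(G)$. Apply (7) to the matrices $v$, with multipliers $f_{\tilde u}g$. The contribution to $W$ is at most

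$$2\big[2K\Lambda A\gamma+B\big(4A\gamma+2\gamma(G)\big)\big]\sqrt{\beta_2k}. \tag{15}$$

**Conclusion.** Add (13), (14), (15) and the cost of the union over cells. By (8), the coefficient of $\gamma(G)\sqrt k$ is at most $B$, and the coefficient of $\gamma\sqrt k$ is at most $A/2+C$. ∎

## D Learning guarantees

### D.1 From random signs to generalization

Fix $s\le m$ pairs of labeled examples $(z_i,z_i')$. For a loss function $\ell$, write

$$D(\ell)=\sum_i\sigma_i\big(\ell(z_i')-\ell(z_i)\big),\qquad k(\ell)=\sum_i\big(\ell(z_i)+\ell(z_i')\big).$$

**Lemma 9.** *Let $\mathcal L$ be a family of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$. Let $\Gamma\ge0$ be a monotone, subadditive function on finite subsets of $\mathcal X$. Suppose that for every $\xi\ge1$ and every choice of at most $m$ pairs, with set of inputs $X$, the following holds with probability at least $1-4e^{-\xi}$ over $\sigma$:*

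$$|D(\ell)|\le C\big(\Gamma(X)+\sqrt\xi\big)\sqrt{k(\ell)}\quad\text{for all }\ell\in\mathcal L. \tag{16}$$

*Write $\Gamma(S)=\Gamma(\{x_1,\dots,x_m\})$. Then, with probability at least $1-\delta$,*

$$\sup_{\ell\in\mathcal L}\Big|\sqrt{\mathbb E_{\mathcal D}\ell}-\sqrt{\mathbb E_S\ell}\Big|\le C\,\frac{\Gamma(S)+\sqrt{\log(2/\delta)}}{\sqrt m}.$$

*Proof.* Let $\xi=\log(13/\delta)$ and $\Gamma_0=\inf\{t:\mathbb P(\Gamma(S)\le t)\ge e^{-\xi}\}$. The set $\mathcal A$ of samples with $\Gamma\le\Gamma_0$ has probability at least $e^{-\xi}$, and $\mathbb P(\Gamma(S)<\Gamma_0)\le e^{-\xi}$.

We use Talagrand's inequality on control by two points [22, Theorem 3.1.1]. Let $N(S)$ be the minimum, over $S^1,S^2\in\mathcal A$, of the number of coordinates at which $S$ agrees with neither $S^1$ nor $S^2$. The inequality states that $\mathbb P(N(S)\ge t)\le2^{-t}\,\mathbb P(\mathcal A)^{-2}$. In particular, $\mathbb P(N(S)\ge5\xi)\le e^{-\xi}$.

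Pair $S$ with an independent sample $S'$. With probability at least $1-2e^{-\xi}$, we can delete at most $10\xi$ pairs so that the remaining examples lie in four samples from $\mathcal A$. Their inputs then have $\Gamma\le4\Gamma_0$, and we apply (16) to them. By the Cauchy–Schwarz inequality, the deleted pairs contribute at most $\sqrt{10\xi\,k(\ell)}$ to $|D(\ell)|$, where $k(\ell)$ is computed on all $m$ pairs.

Swapping the examples within pairs preserves the law of $(S,S')$. Also, $|\sqrt\alpha-\sqrt{\alpha'}|\le|\alpha-\alpha'|/\sqrt{\alpha+\alpha'}$. Hence, with probability at least $1-6e^{-\xi}$,

$$\sup_\ell\Big|\sqrt{\mathbb E_{S'}\ell}-\sqrt{\mathbb E_S\ell}\Big|\le\varepsilon_0:=C(\Gamma_0+\sqrt\xi)/\sqrt m. \tag{17}$$

For a fixed $\ell$, we have $\operatorname{Var}(\mathbb E_{S'}\ell)\le\mathbb E_{\mathcal D}\ell/m$, so $\mathbb E\big(\sqrt{\mathbb E_{S'}\ell}-\sqrt{\mathbb E_{\mathcal D}\ell}\big)^2\le1/m$. Suppose that, for a given $S$, some $\ell$ has $|\sqrt{\mathbb E_{\mathcal D}\ell}-\sqrt{\mathbb E_S\ell}|>\varepsilon_0+\sqrt{2/m}$. By Markov's inequality, (17) then fails with probability at least $1/2$ over $S'$. Such samples $S$ therefore have probability at most $12e^{-\xi}$. Replacing $\Gamma_0$ by $\Gamma(S)$ costs a further $e^{-\xi}$. ∎

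We verify (16) by peeling. Suppose that a family splits into $J$ groups, and that on each group a normalizing quantity $k$ lies in an interval $[k_0/e,k_0]$. Suppose that on this group $\mathbb E\sup D\le\alpha\sqrt{k_0}$, and the coefficient vectors of $D$ have squared norm at most $vk_0$. By (F4), the symmetry of $\sigma$ and a union bound, with probability at least $1-2e^{-\xi}$ the whole family satisfies

$$|D|\le\Big(\alpha+\sqrt{8v(\xi+\log J)}\Big)\sqrt{ek}. \tag{18}$$

### D.2 Proof of Theorem 1

For a finite $X\subset\mathcal X$, compute $\gamma(\mathcal H)$ on $X\times\mathcal Y$ and $\gamma(\mathcal R)$ on $X$, and set

$$\gamma_1=1+\frac a\rho\big(2\gamma(\mathcal H)+\gamma(\mathcal R)\big),\qquad\gamma_2=1+\frac b\rho\gamma(\mathcal R),\qquad\Gamma(X)=\gamma_1+\sqrt c\,\gamma_2.$$

The function $\Gamma$ is monotone. It is subadditive because a sequence in a union of two sets splits into a sequence in each. By (2) and Lemma 9, it suffices to prove (16) for the losses $\ell=\max(p,cq)$ of (3).

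Fix the pairs. As $(h,r)$ ranges over $\mathcal F$, (F1) shows that the exponents in $p$ form a set of matrices with $1+\gamma(\cdot)\le\gamma_1$. The exponents in $q$ form a set of one-column matrices with $1+\gamma(\cdot)\le\gamma_2$. By (F5), at each example $\log p$ varies by at most $2\gamma_1$ and $\log q$ by at most $2\gamma_2$. Write

$$\ell=p+\tilde p,\qquad\tilde p=(cq-p)_+\le\min(c,\ell).$$

Below, Theorem 3 is always applied separately to the $z_i$ and to the $z_i'$.

For $D(p)$, group the ensembles by $k(p)$. At most $3\gamma_1$ groups are needed. Theorem 3 gives (18) with $\alpha=C\gamma_1$ and $v=1$. Hence, with probability at least $1-2e^{-\xi}$,

$$|D(p)|\le C(\gamma_1+\sqrt\xi)\sqrt{k(p)}\le C(\Gamma+\sqrt\xi)\sqrt{k(\ell)}.$$

For $D(\tilde p)$, group the ensembles by $k(\ell)$. Now $J\le3(\gamma_1+\gamma_2)$ groups suffice. In a group, $k(p)\le k_0$ and $k(q)\le k_0/c$. By (F1) and Theorem 3,

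$$\mathbb E\sup D(\tilde p)\le C\gamma_1\sqrt{k_0}+Cc\,\gamma_2\sqrt{k_0/c}=C\,\Gamma\sqrt{k_0}.$$

Here (18) applies with $v=c$, and $\sqrt{c\log J}\le2\sqrt c\,(\gamma_1+\gamma_2)\le2\Gamma$. So $|D(\tilde p)|\le C(\Gamma+\sqrt\xi)\sqrt{k(\ell)}$ with probability at least $1-2e^{-\xi}$.

Adding the two estimates proves (16). Inequality (4) follows from $L\le\bar L^\rho$ by squaring. ∎

### D.3 Proof of Theorem 2

Define $p,q,\gamma_1,\gamma_2,\Gamma$ as above, with $\lambda_1$ and $\lambda_2$ in place of $a/\rho$ and $b/\rho$. Put

$$P=(1+\log p)_+=\min\big(1,(1+\lambda_1\zeta)_+\big),\qquad Q=\min\big(1,(1-\lambda_2r(x))_+\big).$$

The Lipschitz assumptions give $P\le\Phi_1(a\zeta)$ and $Q\le\Phi_2(-br(x))$. Theorem 3, applied to each sequence of examples with $k$ equal to its length, gives $\gamma(\{p\})\le C\gamma_1$. Since $P$ is an $e$-Lipschitz function of $p$, we get $\gamma(\{P\})\le C\gamma_1$. Also $\gamma(\{Q\})\le\gamma_2$ by (F1).

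Let $\theta=\log(e/\tau)\ge1$, and define

$$\chi(t)=\frac{e^{\theta(t-1)}-e^{-\theta}}{1-e^{-\theta}},\qquad\ell_0=\max\big(\chi(P),c\chi(Q)\big),\qquad\ell=\frac{\ell_0+\tau}2.$$

The function $\chi$ is increasing and convex, with $\chi(0)=0$ and $\chi(1)=1$. Hence $L\le\ell_0\le L_\Phi$.

Since $\tau/2\le\ell\le1$, grouping by $k(\ell)$ needs at most $2\theta$ groups. Moreover, $e^{\theta(P-1)}\le2\ell$ and $c\,e^{\theta(Q-1)}\le2\ell$. In each group, apply Theorem 3 to the one-column matrices $\theta(P-1)$ and $\theta(Q-1)$. Together with (F1), this gives $\mathbb E\sup D(\ell)\le C\theta\,\Gamma\sqrt{k_0}$. By (18) with $v=1$, condition (16) holds with $\theta\Gamma$ in place of $\Gamma$.

Lemma 9 and (2) now give $\sqrt{\mathbb E_{\mathcal D}\ell_0+\tau}\le\sqrt{\mathbb E_S\ell_0+\tau}+\varepsilon$. Squaring completes the proof. ∎

## E Lower bounds

### E.1 Proof of Theorem 4

By rescaling the families, we may take $\rho=1$. We use the binary notation $h(x)$. Let $\mathcal X=[0,1]\cup\{x_0\}$, where $x_0$ is an additional point. Spread mass $k/m$ uniformly on $[0,1]$ and put the rest on $x_0$. Every label is $+1$.

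Let $\mathcal V$ be the family of indicators $1_U$ of sets $U\subset[0,1]$ with at most $k$ points. On any sequence of $m$ points, group the signs by point and apply the Cauchy–Schwarz inequality. This gives $W\le\sqrt{km}$, so $\overline{\mathfrak R}_S(\mathcal V)\le\sqrt{k/m}$.

The number of sample points in $[0,1]$ is binomial with mean $k$. Hence $\mathfrak R_m(\mathcal V)\le k/m$. Its median is also $k$, so with probability at least $1/2$ we may take $U$ to be the set of these points. Let $T$ be a large constant.

*Case 1.* Let

$$\mathcal H=\{2T\,1_{\{x_0\}}+(\theta/a)v:v\in\mathcal V\},\qquad\mathcal R=\{T\,1_{\{x_0\}}+\tfrac{\theta}{2a}1_{[0,1]}\}.$$

The pair with $v=1_U$ accepts and errs on $[0,1]\setminus U$, and is correct at $x_0$. Its risk is $k/m=\tau$. Its surrogate loss on $U$ is $e^{-\theta/2}$, because $c\le1/2\le e^{-\theta/2}$.

*Case 2.* Let $\mathcal H$ consist of the constant $2T$, and let

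$$\mathcal R=\{T\,1_{\{x_0\}}+(\theta/b)v:v\in\mathcal V\}.$$

The pair with $v=1_U$ rejects exactly on $[0,1]\setminus U$ and makes no errors. Its risk is $ck/m=\tau$. For large $T$, its surrogate loss on $U$ is $ce^{-\theta}$.

In both cases the complexity bounds follow from those for $\mathcal V$, and the surrogate loss at $x_0$ tends to zero as $T\to\infty$. For large $T$ we therefore have $\mathbb E_S[L^\rho_{\rm MB}]\le\tau e^{-\theta/3}$. Finally, $1-e^{-\theta/6}\ge\theta/7$ for $\theta\le1$. ∎

### E.2 Proof of Proposition 5

Let the inputs be uniform on a set $\mathcal X$ of $2m$ points. The labels are $0$ and the $m$-element subsets of $\mathcal X$, so $n=1+\binom{2m}m\le4^m$. The true label is always $0$. The only rejector is the constant $1/2$. For each $m$-element subset $U$, let

$$h_U(x,y)=1_{y=0}+1_{y=U}\,1_{x\in U}.$$

The first term is common to all predictors, and the second terms have disjoint supports. On any sequence of $m$ points, let $Z_U$ be the signed sum of the second term of $h_U$. Then

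$$W=\mathbb E\max_UZ_U\le\Big(\sum_U\mathbb EZ_U^2\Big)^{1/2}\le\sqrt m,$$

so $\overline{\mathfrak R}_S(\mathcal H)\le1/\sqrt m$.

Given a sample, choose $U$ disjoint from its inputs. On every training example, $h_U$ scores the true label $1$ and all other labels $0$, so all the stated hinge terms vanish. The pair accepts and errs on $U$, which has probability $1/2$. ∎
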